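# Separable Kernels and Moving Edges in Image Sequence Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jump-preserving smoothers cut a local window along the plane perpendicular to the fitted gradient, expecting one half to be free of the edge. For image sequences, the kernel is commonly a product of a spatial and a temporal factor. This paper asks whether such a kernel can orient a moving edge correctly. We show that no compactly supported, symmetric product density does so at all speeds, and we determine how close it can come. If the support extends $R$ standard deviations, the least possible worst-case angular error is $\exp\{-(\pi/2+o(1))R^2\}$ as $R\to\infty$. The truncated Gaussian kernel gives only $\exp\{-(1/2+o(1))R^2\}$. The error affects the rate of convergence. For $n$ images of $n\times n$ pixels, Gaussian noise with bounded, nondegenerate correlation, and a fixed ratio of bandwidths, there is an interval of edge speeds at which the estimator of Yi and Qiu (2021) has mean squared error of order at least $n^{-3/4}$, the order attained by a linear smoother. For regular unimodal kernels, a change of the cutting plane gives the minimax order $n^{-1}$ over piecewise Lipschitz sequences with smooth edges.

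**Keywords:** Edge-preserving image denoising; Image sequence; Infinite divisibility; Jump regression analysis; Mellin transform; Product kernel

## 1. Introduction

An edge that moves across a sequence of images traces a surface in space and time, and the slope of that surface is its speed. Yi and Qiu (2021) denoise such sequences as follows. A plane is fitted to the intensities in a window, the window is halved perpendicularly to the fitted gradient, and residual mean squares decide whether to use the whole window or one half. The procedure relies on the fitted gradient being normal to the edge.

This property is available in earlier work, where the kernel is isotropic (Gijbels et al. 2006, Qiu 2009, Park et al. 2019). It is an instance of the fact that least squares recovers the direction of a single-index function under an elliptical design (Li and Duan 1989). The window of Yi and Qiu is different. It is a cylinder, carrying the product of a spatial kernel and a temporal kernel. An untruncated Gaussian kernel is both a product and isotropic, but a local smoother needs a bounded window. We therefore ask: *can a compactly supported product kernel find the normal of an edge at every speed, and if not, how nearly?*

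In image processing, it is well known that gradient operators have an orientation bias, and particular filters have been designed to reduce it (Davies 1984, Zuniga and Haralick 1987, Farid and Simoncelli 2004). We know of no result giving the best accuracy over a whole class of kernels. In probability, our question turns out to concern independent variables $X,T$ for which $E|X\cos\theta+T\sin\theta|$ is nearly constant in $\theta$. Braverman (1985, 1993) showed that the analogous exact identity forces normality for three identically distributed variables, but not for two. The two-variable problem is close to the study of quotients by Laha (1958) and Kotlarski (1967), and we borrow from this literature the use of multiplicative transforms. These results concern exact identities and do not measure the cost of a bounded support.

Our main result, Theorem 1, determines that cost with the sharp constant in the exponent. The lower bound comes from a Poisson integral. The matching kernel is constructed by altering, at high frequencies, the Lévy measure of the logarithm of a Rayleigh variable. We then study the consequences for denoising under Gaussian noise, in the spirit of the analyses of median filtering and nonlocal means by Arias-Castro and Donoho (2009), Arias-Castro et al. (2012) and Maleki et al. (2012).

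Section 2 describes the estimator and defines the angular error. Section 3 states the results and works out two examples. Section 4 gives concluding remarks, and the proofs are in Appendix A.

## 2. Materials and Methods

### 2.1. The model and the estimator

The observations are
$$Z_p=f(p)+\varepsilon_p,\qquad p=(x,y,t)\in\{1/n,2/n,\dots,1\}^3,\qquad N=n^3 .$$
Throughout, the errors are jointly Gaussian with mean 0 and common variance $\sigma^2$, and the eigenvalues of their covariance matrix lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. This allows correlation in space and time. The MSE of an estimator is its expected squared error averaged over the design points in $\Omega_0=[1/4,3/4]^3$.

Let $K(\mathbf w)=K_1(w_1,w_2)K_2(w_3)$, where $K_1$ is a rotationally symmetric Lipschitz density and $K_2$ is an even Lipschitz density. Let $\mathbf W=(X,Y,T)$ have density $K$. Scale factors can be absorbed in the bandwidths, so we assume that $X,Y,T$ have variance 1. For $R>\sqrt2$, let $\mathcal K_R$ be the class of these kernels with
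$$X^2+Y^2\le R^2,\qquad |T|\le R .$$

Fix nonrandom bandwidths $h_x,h_t$ and a design point $p=(x,y,t)$. A design point $q=(x',y',t')$ has local coordinates
$$\mathbf w_q=\big((x'-x)/h_x,\ (y'-y)/h_x,\ (t'-t)/h_t\big).$$
Write $P_n$ for averaging with weights proportional to $K(\mathbf w_q)$. The local linear fit on a set $S$ minimizes
$$P_n\{(Z-a-\mathbf b\cdot\mathbf w)^2 1_S\}/P_n(S),\tag{1}$$
and the minimum is its weighted residual mean square (WRMS).

The whole window gives an intercept $\widehat a$, a slope $\widehat G$ and a WRMS $e$. The halves $\{\widehat G\cdot\mathbf w\le0\}$ and $\{\widehat G\cdot\mathbf w\ge0\}$ give intercepts $\widehat a^{(l)}$ and WRMS values $e^{(l)}$, for $l=1,2$. Given a threshold $u\in[0,\infty]$, the estimator $\widehat f(p)$ of Yi and Qiu equals $\widehat a$ if $e-\min(e^{(1)},e^{(2)})\le u$. Otherwise it is the one-sided intercept with the smaller WRMS, with ties resolved by averaging. The choice $u=\infty$ gives the linear smoother.

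### 2.2. The angular error of a kernel

Consider a noiseless unit step $1\{\boldsymbol\nu\cdot\mathbf w>0\}$ through the center of the window, and replace $P_n$ by the law of $\mathbf W$. By symmetry it suffices to take $\boldsymbol\nu=\boldsymbol\nu_\theta=(\cos\theta,0,\sin\theta)$ with $|\theta|\le\pi/2$. An edge of speed $v$ has $|\tan\theta|=vh_t/h_x$. The fitted slope is
$$\mathbf m(\theta)=E[\mathbf W\,1\{\boldsymbol\nu_\theta\cdot\mathbf W>0\}],$$
which lies in the $(w_1,w_3)$-plane. Let $\vartheta(\theta)$ be the signed angle from $\boldsymbol\nu_\theta$ to $\mathbf m(\theta)$, and define
$$\Theta(K)=\max_\theta|\vartheta(\theta)|.$$
Put $A(\theta)=E|X\cos\theta+T\sin\theta|$. The components of $2\mathbf m(\theta)$ along $\boldsymbol\nu_\theta$ and $\boldsymbol\nu_{\theta+\pi/2}$ are $A(\theta)$ and $A'(\theta)$. Hence
$$\tan\vartheta(\theta)=A'(\theta)/A(\theta).\tag{2}$$
Finally, let $\beta(\theta)$ be the intercept fitted to the step on the half $\{\mathbf m(\theta)\cdot\mathbf w\le0\}$. It would be 0 if the cut followed the edge.

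### 2.3. A modified cutting plane

Let $(h_1,h_2,h_3)=(h_x,h_x,h_t)$ and let $\mathbf e_j$ be the coordinate vectors. Define
$$\widetilde G_j=\tfrac12 nh_j\{\widehat a(p+\mathbf e_j/n)-\widehat a(p-\mathbf e_j/n)\},\qquad j=1,2,3.\tag{3}$$
Let $\widetilde f$ be the estimator of Subsection 2.1 with $\widehat G$ replaced by $\widetilde G$. Differentiating a smoothed image is a classical device in edge detection (Canny 1986). Here it uses only intercepts that have already been computed.

## 3. Results

### 3.1. Statistical Properties

We first show that an angular error causes a blur that no choice among the three fits can avoid.

**Proposition 1.** *Let $K\in\mathcal K_R$. In the setting of Subsection 2.2, the three intercepts are $1/2$, $\beta(\theta)$ and $1-\beta(\theta)$. The function $\beta$ is continuous. If $\Theta(K)>0$, there is a $\theta\in(0,\pi/2)$ with*
$$\beta(\theta)=\frac{\min\{\Theta(K),\,1/(6R)\}}{9R^2}.$$

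The next theorem answers the question of Section 1.

**Theorem 1.** *For every $R>\sqrt2$, we have $\inf_{K\in\mathcal K_R}\Theta(K)>0$. Moreover,*
$$\lim_{R\to\infty}\frac1{R^2}\log\inf_{K\in\mathcal K_R}\Theta(K)=-\frac\pi2 .$$

The lower bound uses only that $X$ and $T$ are independent, symmetric and bounded by $R$ standard deviations. It therefore applies also to tensor-product kernels for a single image.

By Proposition 1 and Theorem 1, every $K\in\mathcal K_R$ admits a compact interval $I\subset(0,\infty)$ of positive length such that
$$0<\beta(\theta)\le1/2\quad\text{whenever }\tan\theta\in I .\tag{4}$$

**Theorem 2.** *Let $K\in\mathcal K_R$, let $I$ satisfy (4), and let*
$$f(x,y,t)=1\{x-\tfrac12+v(t-\tfrac12)>0\}.$$
*There are constants $c,C>0$, depending only on $K$, $R$, $I$ and $\lambda_\pm$, with the following property. If $C/n\le h_x,h_t\le1/(8R)$ and $vh_t/h_x\in I$, then for every $u\in[0,\infty]$,*
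$$\mathrm{MSE}(\widehat f)\ge c\Big\{\min(h_x,h_t)+\frac1{Nh_x^2h_t}\Big\}.$$
*If $v$ and $h_t/h_x$ are fixed, the infimum of the MSE over these bandwidths and thresholds is of exact order $n^{-3/4}$, and this order is attained with $u=\infty$.*

At these speeds, one-sided smoothing does not improve the rate of the linear smoother. Also, $\widehat f$ can have MSE $O(1/n)$ uniformly over all speeds only if $\min(h_x,h_t)=O(1/n)$, that is, only if the window is boundedly many pixels wide or boundedly many frames long.

The proof of Theorem 3 of Yi and Qiu (2021) takes one half of the window to be asymptotically free of the edge. The proof of Theorem 2 above shows that this fails at points whose distance from such an edge is a small multiple of the bandwidth. Their consistency result at a fixed point off the edges is unaffected.

The loss is caused by the fitted slope, and the cylinder can be kept. For $B\ge1$, let $\mathcal F_B$ consist of the functions $f=f_0+f_11_{\mathcal D}$ on $\mathbb R^3$ such that:

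- $f_0$ and $f_1$ are bounded by $B$ and $B$-Lipschitz, and $|f_1|\ge1/B$;
- each point of $\partial\mathcal D$ is touched by an open ball of radius $1/B$ inside $\mathcal D$ and by another outside $\mathcal D$.

The moving steps of Theorem 2 belong to this class.

**Theorem 3.** *Let $K\in\mathcal K_R$. Assume that $K_1$ and $K_2$ are nonincreasing in the distance from the origin and twice continuously differentiable on their closed supports. Let $h_t/h_x$ be fixed, write $h=h_x$, and assume that*
$$\eta:=h+\frac1{nh}+\Big(\frac{\log n}{Nh^3}\Big)^{1/2}\to0,\qquad 0\le u=O(\eta).$$
*Then*
$$\sup_{f\in\mathcal F_B}\mathrm{MSE}(\widetilde f)=O\Big(h^2+\frac1n+\frac{\log n}{Nh^3}\Big).$$
*For $h\asymp n^{-1/2}$ this is $O(1/n)$, and no estimator has a smaller order uniformly over $\mathcal F_B$.*

### 3.2. Two Examples

For $b>0$, let both factors of the kernel have the radial profile $(e^{-r^2/2}-e^{-b^2/2})_+$ before standardization. Put
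$$I_k=\int_0^b r^k\,(e^{-r^2/2}-e^{-b^2/2})\,dr .$$

**The kernel of Yi and Qiu.** This is the case $b=1$, and it satisfies the assumptions of Theorem 3. Let $k_X$ be the density of $X$. As $\theta\to0$, the last coordinate of $\mathbf m(\theta)$ is $k_X(0)\tan\theta+o(\theta)$, and the first tends to $E|X|/2$. So the speed read off from the fitted gradient is asymptotically the true speed multiplied by
$$\frac{2k_X(0)}{E|X|}=\frac{I_0I_3}{2I_1I_2}\approx0.847 .$$
Thus slow edges are seen about 15% too slow. For small $\theta\ne0$, the wedge in formula (A1) below is thin and has positive mass, and the weight in that formula is close to 1. Therefore (4) holds for every compact interval of sufficiently small positive numbers.

**A widely truncated Gaussian.** Let $b\to\infty$. The support then extends $R=b(1+o(1))$ standard deviations, and $I_k$ falls short of its limit by $(1+o(1))b^{k+1}e^{-b^2/2}/(k+1)$. Since
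$$A(0)=\frac{2\sqrt2\,I_2}{\pi\sqrt{I_1I_3}},\qquad A(\pi/2)=\frac{I_1}{\sqrt{I_0I_2}},$$
we get $\log\{A(0)/A(\pi/2)\}\sim b^4e^{-b^2/2}/16$. By (2), $\Theta$ is at least of this order.

Conversely, the kernel differs from the Gaussian density by $b^{O(1)}e^{-b^2/2}$ in $L^1\big((1+|\mathbf w|^2)d\mathbf w\big)$, and the Gaussian density has no angular error. Hence
$$\Theta=\exp\{-(1/2+o(1))R^2\}.$$
On the logarithmic scale, the best product kernel improves on this by a factor of $\pi$.

## 4. Conclusion

A symmetric product kernel on a bounded window cannot make the local linear slope normal to every moving edge. The smallest possible error decays with exponent $\pi R^2/2$ in the width $R$ of the window. Under the assumptions of Theorems 2 and 3, this error limits the gradient-based procedure to the linear rate $n^{-3/4}$ at some speeds, while the cutting plane (3) gives the optimal rate $n^{-1}$.

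These results are asymptotic. The constant in Theorem 2 can be small, and we have not measured the effect at practical image sizes. We do not claim that the kernels constructed for Theorem 1 are unimodal. Theorem 2 does not cover data-driven bandwidths, or a fixed speed with $h_t/h_x\to0$. The exact risk of $\widehat f$ in the latter regime remains open.

## Appendix A

### Appendix A.1 Proof of Proposition 1

The reflection $\mathbf w\mapsto-\mathbf w$ shows that the full intercept is $1/2$ and that the two one-sided intercepts sum to 1. Since $\mathbf W$ is symmetric with identity covariance, $|\mathbf m|<1/2$. Also, $1=E(\boldsymbol\nu_\theta\cdot\mathbf W)^2\le\sqrt2R\,A(\theta)$, so $|\mathbf m|\ge1/(2\sqrt2R)$.

Let $\psi=\theta+\vartheta(\theta)$. Conditionally on $\boldsymbol\nu_\psi\cdot\mathbf W<0$, the vector $\mathbf W$ has mean $-2\mathbf m(\psi)$ and second moment matrix equal to the identity. The normal equations give
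$$\beta(\theta)=\frac{2E[\{1+2\mathbf m(\psi)\cdot\mathbf W\}1_V]}{1-4|\mathbf m(\psi)|^2},\qquad V=\{\boldsymbol\nu_\theta\cdot\mathbf w>0>\boldsymbol\nu_\psi\cdot\mathbf w\}.\tag{A1}$$
The function $\vartheta$ is continuous and odd, and it vanishes at $0$ and $\pm\pi/2$. The function $\beta$ is continuous and even, and it vanishes at the same points.

Put $\vartheta_*=\min\{\Theta,1/(6R)\}$. Start at a point where $\vartheta=\Theta$, and let $\theta_0$ be the nearest zero of $\vartheta$ to its left. Let $\psi$ be the first point after $\theta_0$ with $\vartheta(\psi)=\vartheta_*$. By continuity, some $\theta\in(\theta_0,\psi)$ satisfies $\theta+\vartheta(\theta)=\psi$, and then $0<\vartheta(\theta)\le\vartheta_*$.

On $V$, the angle between $(w_1,w_3)$ and $\mathbf m(\psi)$ is at most $\pi/2+2\vartheta_*$. So $2\mathbf m(\psi)\cdot\mathbf W\ge-2\sqrt2R\vartheta_*>-1/2$ there, and (A1) gives $\beta(\theta)\ge P(V)$.

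Next, $\mathbf m(\theta)-\mathbf m(\psi)=2E[\mathbf W1_V]$, and $\mathbf m(\theta)$ is parallel to $\boldsymbol\nu_\psi$. Taking components along $\boldsymbol\nu_{\psi+\pi/2}$ gives
$$2\sqrt2R\,P(V)\ge|\mathbf m(\psi)|\sin\vartheta_*\ge\frac{\sin\vartheta_*}{2\sqrt2R}.$$
Hence $\beta(\theta)\ge\vartheta_*/(9R^2)$. Evenness and the intermediate value theorem finish the proof. ∎

### Appendix A.2 Proof of Theorem 1

Let $\zeta$ be standard normal, and write
$$\mu(s)=E|\zeta|^s=2^{s/2}\Gamma\big((1+s)/2\big)/\sqrt\pi,\qquad Q(s)=E|X|^{1-s}\,E|T|^s .$$
For $v=\tan\theta\ge0$, symmetry and independence give
$$\Psi(v):=\sqrt{1+v^2}\,A(\theta)=E|X+vT|=E\max(|X|,v|T|).\tag{A2}$$

#### The lower bound

Suppose that $\tan\Theta(K)\le\delta:=e^{-\pi L/2}/(12R)$. We prove that
$$L\le R^2\{1+o(1)\},\tag{A3}$$
where $o(1)$ refers to $L\to\infty$ and does not depend on $K$ or $R$. For fixed $R$, this excludes all large $L$, which proves the first assertion. For large $R$, it excludes $L=(1+\epsilon)R^2$, which proves that the lower limit in the theorem is at least $-\pi/2$.

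*Step 1: a bound on a vertical line.* By (2) and $A\le1$, we have $|A'|\le\delta$. Put $\gamma=A(0)/\mu(1)$. Since $1=EX^2\le R\,E|X|$, we have $\gamma\ge1/R$.

Let $D(v)=E\min(|X|,v|T|)$, and let $D_0(v)=\mu(1)(1+v-\sqrt{1+v^2})$ be its value for normal variables. By (A2),
$$\begin{aligned}D(v)-\gamma D_0(v)&=v\{A(\tfrac\pi2)-A(0)\}-\sqrt{1+v^2}\,\{A(\theta)-A(0)\}\\&=\sqrt{1+v^2}\,\{A(\tfrac\pi2)-A(\theta)\}-(\sqrt{1+v^2}-v)\{A(\tfrac\pi2)-A(0)\}.\end{aligned}$$
Use the first line and $\theta\le v$ when $v\le1$. Use the second line and $\pi/2-\theta\le1/v$ when $v\ge1$. This gives $|D-\gamma D_0|\le3\delta\min(1,v)$.

By Fubini's theorem,
$$\int_0^\infty D(v)v^{-s-1}dv=\frac{Q(s)}{s(1-s)},\qquad 0<\operatorname{Re}s<1 .$$
Define $F(z)=E|X|^{1/2+z}E|T|^{1/2+z}$ and $F_0(z)=\mu(1/2+z)^2$. Then $|F(i\tau)|=|Q(1/2+i\tau)|$ for real $\tau$. As $\int_0^\infty\min(1,v)v^{-3/2}dv=4$, we obtain
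$$|F(i\tau)|\le\gamma\big\{|F_0(i\tau)|+e^{-\pi L/2}(\tfrac14+\tau^2)\big\}.\tag{A4}$$

*Step 2: the Poisson integral.* For $x>0$, let $\mathcal P_x[g]=\pi^{-1}\int x\,g(\tau)(x^2+\tau^2)^{-1}d\tau$. If a function is bounded and continuous in $\operatorname{Re}z\ge0$ and analytic inside, then the logarithm of its modulus is at most the Poisson integral of its boundary values (Garnett 2007). Applied to $F(z)R^{-2z}$, this gives
$$\log F(x)\le2x\log R+\mathcal P_x[\log|F(i\tau)|].\tag{A5}$$

Let $\Phi(z)=F_0(z)e^zz^{-z}$, which is continuous and has no zeros in the closed half-plane. By Stirling's formula, the harmonic function $\log|\Phi(z)|-\frac12\log|1+z|$ is bounded there. So $\log|\Phi|$ is the Poisson integral of its boundary values
$$r(\tau)=\log|F_0(i\tau)|+\pi|\tau|/2 .$$
That is, $\mathcal P_x[r]=\log F_0(x)+x-x\log x$.

The function $r$ is bounded below. Therefore (A4) implies
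$$\log|F(i\tau)|\le\log\gamma+r(\tau)-\frac\pi2\min(|\tau|,L)+\log\big\{1+C(1+\tau^2)e^{-\pi(L-|\tau|)_+/2}\big\}$$
with an absolute constant $C$. The Poisson integral of the last term tends to 0 by dominated convergence. Also,
$$\mathcal P_x\Big[\frac\pi2\min(|\tau|,L)\Big]=\frac x2\log\Big(1+\frac{L^2}{x^2}\Big)+L\arctan\frac xL=x\log\frac Lx+x+o(1).$$
Substituting in (A5), we find that for each fixed $x>0$,
$$\log\frac{F(x)}{F_0(x)}\le\log\gamma+x\log\frac{R^2}L+o(1).\tag{A6}$$

*Step 3: eliminating $\gamma$.* At $x=3/2$, both $F$ and $F_0$ equal 1. So (A6) gives
$$-\log\gamma\le\tfrac32\log(R^2/L)+o(1).$$
At $x=1/2$, we have $F(1/2)=A(0)A(\pi/2)\ge\gamma^2F_0(1/2)e^{-\pi\delta/2}$ by (2). So (A6) gives
$$\log\gamma\le\tfrac12\log(R^2/L)+o(1).$$
Adding the two inequalities proves (A3).

#### The upper bound

For large $L$, we construct a kernel with $R^2\le L\{1+o(1)\}$ and $\Theta=O(L^{1/2}e^{-\pi L/2})$. Taking $L=(1-\epsilon)R^2$ then completes the proof. Constants in this part are absolute unless stated otherwise.

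*Step 1: the construction.* Let $\zeta_1,\zeta_2$ be independent standard normal variables, and put
$$\xi=4\zeta_1^{-2},\qquad \Xi=L+\xi+\sqrt2\,\zeta_2,\qquad H(y)=E\cos(\Xi y).$$
Since $Ee^{-\lambda\xi}=e^{-\sqrt{8\lambda}}$, we have $H(y)=\operatorname{Re}\exp(iLy-\sqrt{-8iy}-y^2)$. For $y>0$, the arithmetic-geometric mean inequality gives
$$|H(y)|\le e^{-2\sqrt y-y^2}\le e^{-3y}.$$
Define
$$\ell(y)=\frac1{y(e^{2y}-1)}-\frac{e^{y/2}H(y)}{2y^2},\qquad y>0 .$$
The first term is at least $e^{-2y}/(2y^2)$, so $\ell\ge0$. For fixed $L$, we have $\ell(y)=O(y^{-3/2})$ at 0, because $1-H(y)=O(\sqrt y)$, and $\ell(y)=O(e^{-2y})$ at infinity.

Thus $\ell$ is the Lévy density of a nonnegative infinitely divisible variable without drift (Sato 1999). Writing that variable as $-\log\rho$, we obtain $\rho\in(0,1]$ with
$$M(s):=E\rho^s=\exp\int_0^\infty(e^{-sy}-1)\ell(y)\,dy,\qquad \operatorname{Re}s>-2 .$$
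Let $(X,Y)=\rho(\cos\phi,\sin\phi)$, with $\phi$ uniform and independent of $\rho$. Let $T$ be an independent copy of $X$. All three coordinates have variance $M(2)/2$. Standardizing them changes no angle, so we work with the unstandardized variables.

*Step 2: the size of the support.* After standardization, the support extends at most $R$ standard deviations, where $R^2=2/M(2)$. We have
$$-\log M(2)=\int_0^\infty\frac{e^{-2y}}y\{1-H(y)\}\,dy+\int_0^\infty H(y)\Big\{\frac{e^{-2y}}y-\frac{(1-e^{-2y})e^{y/2}}{2y^2}\Big\}dy .$$
In the second integral, the expression in braces is $O(e^{y/2})$ on $(0,\infty)$, and $H(y)$ is the real part of $e^{iLy}$ times a fixed function of modulus at most $e^{-3y}$. This integral tends to 0 by the Riemann–Lebesgue lemma.

The first integral equals $\frac12E\log(1+\Xi^2/4)$. Since $E\log(1+\xi)<\infty$, it is at most $\log(L/2)+o(1)$ by dominated convergence. Hence $R^2\le L\{1+o(1)\}$.

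*Step 3: the Mellin transform.* Malmstén's formula states that
$$\log\Gamma(1+s/2)=-\frac{\gamma_Es}2+\int_0^\infty\frac{e^{-sy}-1+sy}{y(e^{2y}-1)}\,dy,\qquad \operatorname{Re}s>-2,$$
where $\gamma_E$ is Euler's constant. For $|\operatorname{Re}z|\le1$, it yields
$$\frac{M(\frac12+z)M(\frac12-z)}{M(\frac12)^2}=\frac{\Gamma(\frac54+\frac z2)\Gamma(\frac54-\frac z2)}{\Gamma(\frac54)^2}\,e^{-\Lambda(z)},\tag{A7}$$
where
$$\Lambda(z)=\int_0^\infty(\cosh zy-1)\frac{H(y)}{y^2}\,dy$$
is entire. Now $E|X|^s=M(s)E|\cos\phi|^s$ and $\mu(s)=2^{s/2}\Gamma(1+s/2)E|\cos\phi|^s$. So, for some $\gamma>0$ depending on $L$,
$$Q(s)=\gamma\,\mu(s)\mu(1-s)\,e^{-\Lambda(s-1/2)},\qquad -\tfrac12\le\operatorname{Re}s\le\tfrac32 .\tag{A8}$$

*Step 4: estimates of $\Lambda$.* For real $\tau$ and $a$,
$$\int_0^\infty(1-\cos\tau y)\cos(ay)\,y^{-2}dy=\tfrac\pi2(|\tau|-|a|)_+ .$$
Consequently,
$$\Lambda(i\tau)=-\tfrac\pi2E(|\tau|-|\Xi|)_+,\qquad |\Lambda'(i\tau)|=\tfrac\pi2P(|\Xi|<|\tau|).$$
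Since $H(y)=e^{-y^2}E\cos\{(L+\xi)y\}$, a Gaussian integral gives
$$\Lambda''(z)=\frac{\sqrt\pi}4E\big[e^{\{z+i(L+\xi)\}^2/4}+e^{\{z-i(L+\xi)\}^2/4}\big].$$

Put $\omega(\tau)=\exp\{-(L-|\tau|)_+^2/4\}$, and let $|\operatorname{Re}z|\le1$ and $\operatorname{Im}z=\tau$. As $\xi\ge0$, both $\Lambda'(i\tau)$ and $\Lambda''(z)$ are $O(\omega(\tau))$. Taylor's formula along the horizontal segment gives $\Lambda(z)=\Lambda(i\tau)+O(\omega(\tau))$.

If $|\tau|\le L$, then $E(|\tau|-|\Xi|)_+\le E(|\tau|-L-\sqrt2\zeta_2)_+=O(\omega(\tau))$. Therefore
$$|e^{-\Lambda(z)}-1|\le Ce^{-(L-|\tau|)^2/4},\qquad|\tau|\le L .\tag{A9}$$

For $a\ge4$, we have $E\min(a,\xi)\ge aP(|\zeta_1|<2/\sqrt a)\ge\sqrt a/2$. So for $|\tau|>L$,
$$E\min(|\tau|,|\Xi|)\ge L+\tfrac12\sqrt{|\tau|-L}-3 .$$
Since $(|\tau|-|\Xi|)_+=|\tau|-\min(|\tau|,|\Xi|)$, it follows that
$$|e^{-\Lambda(z)}|\le C\exp\big\{\tfrac\pi2(|\tau|-L)-\tfrac\pi4\sqrt{|\tau|-L}\big\},\qquad|\tau|>L .\tag{A10}$$

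*Step 5: the angle.* By (A2), $\Psi'(v)=E[|T|1\{|X|<v|T|\}]$. This function is continuous, and
$$\int_0^\infty\Psi'(v)v^{-s}dv=\frac{Q(s)}{s-1},\qquad \operatorname{Re}s=\tfrac32 .$$
For normal variables, $\Psi'(v)=\mu(1)v/\sqrt{1+v^2}$. On the line $s=3/2+i\tau$, Stirling's formula gives $|\mu(s)\mu(1-s)|\le C(1+|\tau|)^{1/2}e^{-\pi|\tau|/2}$. Mellin inversion and (A8)–(A10) now show that, for $0<v\le1$,
$$\Big|\frac{\Psi'(v)}\gamma-\frac{\mu(1)v}{\sqrt{1+v^2}}\Big|\le C\int(1+|\tau|)^{1/2}e^{-\pi|\tau|/2}\,\big|e^{-\Lambda(1+i\tau)}-1\big|\,d\tau\le CL^{1/2}e^{-\pi L/2}.$$
Moreover, $\Psi(0)=Q(0)=\gamma\mu(1)\{1+O(e^{-L^2/4})\}$ by (A8) and (A9). Integrating the last display, we get
$$\frac{\Psi(v)}{\gamma\mu(1)}=\sqrt{1+v^2}+O(L^{1/2}e^{-\pi L/2}),\qquad 0\le v\le1 .$$
Therefore, for $0\le\theta\le\pi/4$,
$$\frac{A'(\theta)}{A(\theta)}=(1+v^2)\frac{\Psi'(v)}{\Psi(v)}-v=O(L^{1/2}e^{-\pi L/2}).$$
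The remaining directions follow because $A(\theta)=A(-\theta)=A(\pi/2-\theta)$.

*Step 6: regularity.* By (A7) and (A10), $M(1/2+i\tau)$ is integrable in $\tau$. Thus $\rho$ has a density, and so does $(X,Y)$. Approximate the latter in $L^1$ by rotationally symmetric Lipschitz densities $K_1$ on the unit disc, and let $K_2$ be the marginal density of $K_1$. The common variance converges, and $\mathbf m(\theta)$ converges uniformly. So a sufficiently close approximation satisfies the same bounds on $R$ and $\Theta$. ∎

### Appendix A.3 Proof of Theorem 2

Put $J=Nh_x^2h_t$ and $\Delta=1/\{n\min(h_x,h_t)\}$. The points $\mathbf w_q$ form a symmetric lattice whose cells have volume $1/J$ and diameter $O(\Delta)$. We record three facts, valid for small $\Delta$, which are also used in Appendix A.4.

**(a) Quadrature.** If $S$ is a convex subset of a fixed ball and $g$ is bounded and Lipschitz on $S$, then
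$$J^{-1}\sum_q g(\mathbf w_q)1_S(\mathbf w_q)=\int_Sg+O(\Delta),$$
uniformly in $S$. Indeed, the cells meeting $\partial S$ have total volume $O(\Delta)$. In particular, a slab of width $\epsilon$ has $P_n$-mass $O(\epsilon+\Delta)$.

**(b) Nondegeneracy.** If $P_n(S)\ge1/4$ and $g$ is affine with coefficient norm $\|g\|$, then $P_n(g^21_S)\ge c\|g\|^2$. Indeed, the part of the window where $|g|\le\epsilon\|g\|$ lies in a slab of width $O(\epsilon)$, and this slab has mass at most $1/8$ for small $\epsilon$. Every half has mass at least $1/2$, so all the problems (1) are uniformly well conditioned.

**(c) Noise.** Let $b_q$ be bounded nonrandom weights on $O(J)$ points, and let $0<\epsilon\le1$. Except with probability $CJ^3e^{-J\epsilon^2}$, we have
$$\Big|J^{-1}\sum_q b_q\varepsilon_q1_S(\mathbf w_q)\Big|+\Big|J^{-1}\sum_q b_q(\varepsilon_q^2-\sigma^2)1_S(\mathbf w_q)\Big|\le C\epsilon$$
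simultaneously for all half-spaces $S$.

For one $S$, this follows from the Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin 2013). The latter bounds the probability that a standard Gaussian quadratic form with matrix $\mathbf B$ deviates from its mean by more than $t$ by $2\exp\{-c\min(t^2/\|\mathbf B\|_F^2,\ t/\|\mathbf B\|)\}$. Before division by $J$, our matrix has $\|\mathbf B\|=O(1)$ and $\|\mathbf B\|_F^2=O(J)$. Half-spaces cut out $O(J^3)$ subsets of the points, so a union bound applies.

*The edge term.* Let $\tan\theta=vh_t/h_x$. In the local coordinates at $p$, the image is $1\{\boldsymbol\nu_\theta\cdot\mathbf w>s\}$, where
$$s=-\cos\theta\,(x-\tfrac12)/h_x-\sin\theta\,(t-\tfrac12)/h_t .$$
Fix a small $\epsilon>0$ and suppose that $|s|\le\epsilon$. If the constant $C$ of the theorem is large, then $\Delta\le\epsilon$, and with probability at least $1/2$ the bounds in (c) hold for all the weights occurring in the normal equations.

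On this event, $\widehat G=\mathbf m(\theta)+O(\epsilon)$. Since $|\mathbf m|$ is bounded below, the two halves differ from those of Subsection 2.2 by sets of mass $O(\epsilon)$. By (a), (b) and Proposition 1, the three intercepts are $1/2$, $\beta(\theta)$ and $1-\beta(\theta)$, up to $O(\epsilon)$. By (4) and the compactness of $I$, all possible values of $\widehat f(p)$ are bounded away from both 0 and 1 when $\epsilon$ is small. So the risk at $p$ is at least a positive constant.

It remains to count these points. Suppose that $h_x\le h_t$, so that $v\le\max I$. For each $y$, and each $t$ in a fixed neighborhood of $1/2$, the condition $|s|\le\epsilon$ holds on an $x$-interval of length at least $2\epsilon h_x$ inside $[1/4,3/4]$. This interval contains at least $\epsilon nh_x$ design values. If $h_t\le h_x$, exchange $x$ and $t$. In both cases, a proportion at least $c\min(h_x,h_t)$ of the design points in $\Omega_0$ satisfy $|s|\le\epsilon$.

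*The variance term.* Adding a constant to all observations adds the same constant to $\widehat f(p)$. Let $\Sigma$ be the covariance matrix of the $O(J)$ errors in the window, and let $\bar Z=\mathbf 1'\Sigma^{-1}\mathbf Z/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. Then $\widehat f(p)-\bar Z$ is a function of $\mathbf Z-\bar Z\mathbf 1$, which is independent of $\bar Z$. Hence
$$\operatorname{Var}\widehat f(p)\ge(\mathbf 1'\Sigma^{-1}\mathbf 1)^{-1}\ge c/J .$$
Together with the edge term, this proves the lower bound.

For a fixed bandwidth ratio, the bound is of order $h_x+1/(Nh_x^3)$, which is at least of order $N^{-1/4}=n^{-3/4}$. When $u=\infty$, the estimator is $\widehat a=P_nZ$. Its variance is $O(1/J)$. Its bias is at most 1 and vanishes outside a proportion $O(h_x)$ of the points. Taking $h_x\asymp N^{-1/4}$ attains the bound. ∎

### Appendix A.4 Proof of Theorem 3

Here $J\asymp Nh^3$ and $\Delta=O(\eta)$. Fix a design point $p\in\Omega_0$. Apply (c), with $\epsilon$ a large multiple of $(\log n/J)^{1/2}$, to the finitely many weight arrays used below. The exceptional event then has probability $O(n^{-8})$. By (b), $|\widetilde f(p)|\le C\max_q|Z_q|$, so this event contributes $O(1/n)$ to the risk by the Cauchy–Schwarz inequality. We work outside it.

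If the window does not meet $\partial\mathcal D$, then $f=f(p)+O(h)$ on it. Every intercept then has squared error $O(h^2+\log n/J)$.

*Step 1: reduction to a planar step.* Suppose that the window meets $\partial\mathcal D$. In local coordinates, write the tangent plane at the boundary point nearest to $p$ as $\{\boldsymbol\nu\cdot\mathbf w=s\}$, with $|\boldsymbol\nu|=1$ and $s\ge0$. Then $s\asymp\operatorname{dist}(p,\partial\mathcal D)/h$. Assume that $s\ge C_1\eta$, where $C_1$ is a large constant to be chosen.

Put $\chi=1\{\boldsymbol\nu\cdot\mathbf w>s\}$. By the ball condition, the edge stays within $O(h)$ of the tangent plane in local coordinates, on any fixed enlargement of the window. Outside a slab of width $O(h)$, we therefore have
$$f=f(p)+d\chi+O(h),\qquad 1/B\le|d|\le B .$$

Let $S$ be the whole window or any half. Let $g_S$ be the affine fit (1) to $\chi$ on $S$, and let $\varrho_S$ be its WRMS. By (a)–(c), the fit to the data on $S$ satisfies
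$$\text{intercept}=f(p)+d\,g_S(\mathbf 0)+O(\eta),\qquad \text{WRMS}=\sigma^2+d^2\varrho_S+O(\eta).\tag{A11}$$

Since $\widehat a=P_nZ$, the statistic $\widetilde G_j$ is a weighted sum of the data whose weights are central difference quotients of $-K$, divided by $\sum_qK(\mathbf w_q)$. These quotients are bounded and sum to zero. They equal $-\partial_jK+O(\Delta)$, except at $O(J\Delta)$ points near the boundary of the support. By (a), (c) and the divergence theorem,
$$\widetilde G=-d\int\chi\,\nabla K+O(\eta)=d\,k(s)\,\boldsymbol\nu+O(\eta),\tag{A12}$$
where $k$ is the density of $\boldsymbol\nu\cdot\mathbf W$.

The density $k$ is even and nonincreasing on $[0,\infty)$, because a sum of independent symmetric unimodal variables is symmetric and unimodal (Wintner's theorem). It is Lipschitz, uniformly in $\boldsymbol\nu$, and vanishes beyond $\sqrt2R$. Hence $k\ge c_0$ on $[0,c_0]$ for some fixed $c_0>0$.

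*Step 2: one half is nearly free of the edge.* Suppose first that $s\,k(s)\ge C_2\eta$, with $C_2$ a sufficiently large constant. By (A12), the unit vector $\widetilde{\boldsymbol\nu}$ along $d\,\widetilde G$ satisfies $|\widetilde{\boldsymbol\nu}-\boldsymbol\nu|\le s/(2R)$. Since $|\mathbf w|\le\sqrt2R$ on the window, $\chi$ vanishes on the half $\{\widetilde{\boldsymbol\nu}\cdot\mathbf w\le0\}$.

Suppose next that $s\,k(s)<C_2\eta$. Taking $C_1\ge C_2/c_0$ forces $s>c_0$, and so $k(s)\le C_2\eta/c_0$. Then $P_n\chi\le\sqrt2R\,k(s)+O(\Delta)=O(\eta)$.

In both cases, some half has $\varrho_S=O(\eta)$. By (A11) and $u=O(\eta)$, any set $S$ selected by the procedure has $\varrho_S\le C_3\eta$. The constant $C_3$ does not change when $C_1$ is increased.

*Step 3: the selected fit is accurate.* Split a selected set $S$ into $S_0=S\cap\{\chi=0\}$ and $S_1=S\cap\{\chi=1\}$. One of them has mass at least $1/4$.

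If $P_n(S_1)\ge1/4$, then (b) gives $\|g_S-1\|^2=O(\eta)$. Thus $g_S\ge1/2$ on the window for large $n$, and $P_n(S_0)\le4C_3\eta$. But $S_0$ contains at least half of the mass of the symmetric slab $\{|\boldsymbol\nu\cdot\mathbf w|\le s\}$, so
$$P_n(S_0)\ge c_0\min(s,c_0)-O(\Delta).$$
This is a contradiction when $C_1$ and $n$ are large.

Hence $P_n(S_0)\ge1/4$, and (b) gives $\|g_S\|^2=O(\eta)$. By (A11), $\{\widetilde f(p)-f(p)\}^2=O(\eta)$.

*Step 4: summation.* By the ball condition, $\partial\mathcal D$ is covered in the unit cube by boundedly many Lipschitz graphs. So the proportion of design points within distance $\epsilon$ of it is $O(\epsilon+1/n)$. The points treated in Steps 1–3 form a proportion $O(h)$. The points with $s<C_1\eta$ form a proportion $O(h\eta)$, and their squared error is $O(1)$. Altogether,
$$\mathrm{MSE}(\widetilde f)=O\Big(h^2+\frac{\log n}J+h\eta+\frac1n\Big)=O\Big(h^2+\frac1n+\frac{\log n}{Nh^3}\Big).$$

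*Step 5: optimality.* This is the usual hypercube argument (Korostelev and Tsybakov 1993). Let $x_0$ be a design value nearest to $1/2$. Let $\varphi$ be a smooth function supported in $(-1/2,1/2)^2$ with $0\le\varphi\le\varphi(0,0)=1$. For signs $\omega_{jk}=\pm1$, take $f=1_{\mathcal D}$ with
$$\mathcal D=\Big\{x>x_0+an^{-2}\sum_{j,k}\omega_{jk}\,\varphi(ny-j,\,nt-k)\Big\}.$$
For a small fixed $a>0$, all these functions lie in $\mathcal F_B$.

Each sign determines $f$ at the single design point $(x_0,j/n,k/n)$. Changing it shifts the Gaussian data vector by Mahalanobis distance at most $\lambda_-^{-1/2}$. So with independent uniform signs, the Bayes risk at that point is bounded below by a positive constant, even if all the other signs are revealed. Such points form a proportion of order $1/n$ of the design points in $\Omega_0$. Every estimator therefore has worst-case MSE at least $c/n$. ∎
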